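# A sharp feasibility threshold for home-away patterns in the incomplete Traveling Tournament Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several methods for the incomplete Traveling Tournament Problem first decide who plays at home in each round, and choose the opponents afterwards. We ask for how many rounds the second step is guaranteed to have a solution. With $n$ teams, this was known for up to $n/4$ rounds. We show that, for all sufficiently large even $n$, the answer is exactly $n/2$. We also show that slightly above this threshold, the only infeasible pattern sets are those close to a single pair of complementary patterns. Finally, we determine the minimum number of legs for a family of tournaments with between $n/2$ and about $2n/3$ rounds.

## 1 Introduction

An incomplete round-robin tournament has $n$ teams and $r<n-1$ rounds. Every team plays once per round, and no two teams meet twice. Devriesere et al. (2026a) introduce the incomplete Traveling Tournament Problem (iTTP), which asks for such a tournament with minimum travel distance. Each team must play half of its games at home, and home stands and road trips last at most $\lambda$ rounds.

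A common strategy in sports scheduling is to fix a home-away pattern (HAP) for every team before choosing opponents (Nemhauser and Trick, 1998). Its weakness is that the patterns may admit no timetable. For complete round robins, necessary conditions are given by Miyashiro et al. (2003) and, through linear programming, by Briskorn (2008). The issue is central to iTTP as well. The most successful method of Devriesere et al. (2026a) on large instances fixes the HAPs, and their 2THAS neighborhood modifies HAPs without regard to opponents.

To our knowledge, two general guarantees are available. Li et al. (2025, Theorem 5) show that any HAPs with $n/2$ home teams per round can be scheduled if $r\le n/4$. If only two complementary HAPs are used, then $r\le n/2$ suffices (de Werra et al., 2026; Devriesere et al., 2026a). This raises a natural question: *are two complementary HAPs the worst case, or can other pattern sets fail with fewer rounds?*

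We prove that they are the worst case once $n$ is large enough. This doubles the known range and is best possible. In graph terms, for any $n/2$ bisections of the vertices of $K_n$, there are edge-disjoint perfect matchings, one across each bisection.

Section 2 states the result and the tools we use. In Section 3, we treat pattern sets that are far from the two-pattern example, by constructing a fractional timetable with spare capacity on every pair of teams. In Section 4, we treat the remaining pattern sets, where there may be no spare capacity at all. Section 5 discusses the implications for iTTP, including what happens above the threshold.

## 2 Problem description

We first define the feasibility problem (Section 2.1) and then collect the results we need from the literature (Section 2.2).

### 2.1 HAP feasibility

Let $T$ be a set of $n=2k$ teams and $R$ a set of $r$ rounds. A pair $(v,s)\in T\times R$ is a *slot*. An assignment of HAPs is a function $m:T\times R\to\{\mathrm H,\mathrm A\}$. We write $H_s$ and $A_s$ for its sets of home and away teams in round $s$. As in Devriesere et al. (2026a), $m$ is *proper* if $|H_s|=|A_s|=k$ for all $s$.

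A *match* is a triple $(u,v,s)$ with $u\in H_s$ and $v\in A_s$. It uses the slots $(u,s)$ and $(v,s)$ and the pair $\{u,v\}$. A set of matches is a *partial timetable* if it uses no slot and no pair twice. It is a *timetable* if, in addition, it uses every slot. A team without a match in a round is *idle* in that round.

**HAP Feasibility**

**Input:** A proper assignment $m$.

**Question:** Does $m$ admit a timetable?

If so, we call $m$ *schedulable*. The other constraints of iTTP depend on $m$ alone, so we do not need to assume them.

**Theorem 2.1.** *There is an $n_0$ such that, for every even $n\ge n_0$, all proper assignments with $n$ teams and $r$ rounds are schedulable if and only if $r\le n/2$.*

Necessity is the known observation that, with two complementary HAPs, each team has only $k$ possible opponents. The following example shows that sufficiency cannot be obtained by filling the rounds one at a time.

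**Example 1.** Let $k\ge5$ be odd, and let $X$ and $Y$ be disjoint sets of $a=(k+1)/2$ teams. In the first $a$ rounds, schedule all matches between $X$ and $Y$, while the other $k-1$ teams play $a$ rounds of a round robin. Suppose that in the next round $X$ is at home and $Y$ is away. The $a$ teams of $X$ then have only $a-1$ possible guests. Hence, a round-by-round construction can be stuck in round $(n+6)/4$.

Galvin's (1995) theorem on list edge coloring solves a relaxation of our problem. Join each round $s$ to its away teams, and give these edges the list $H_s$. For $r\le k$, a proper list coloring exists, and it selects hosts such that no *ordered* pair is repeated. However, two teams may still meet once at each venue, which iTTP forbids.

### 2.2 Tools

We repeatedly use the following consequence of Hall's theorem.

**(H)** A bipartite graph with $N$ vertices on each side has a perfect matching if each vertex has at most $N/2$ non-neighbors on the other side.

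The next statement is a special case of Ehard et al. (2020, Theorem 1.2).

**Theorem 2.2.** *Let $\Delta$ be sufficiently large. Consider a 3-uniform hypergraph with maximum degree at most $\Delta$ and at most $\Delta^4$ edges, in which any two vertices share at most one edge. Let $\mathcal E$ be a family of at most $\Delta^4$ edge sets, each of size at least $\Delta^{3/2}$. Then some matching contains at least $(1-\Delta^{-1/900})|E|/\Delta$ edges of every $E\in\mathcal E$.*

A tripartite graph is *divisible* if every vertex has equally many neighbors in the two other classes. The following is a special case of Barber et al. (2017, Theorem 1.2), which builds on Bowditch and Dukes (2019).

**Theorem 2.3.** *Let $N$ be sufficiently large. If a divisible tripartite graph has classes of size $N$, and every vertex has at least $0.99N$ neighbors in each other class, then its edges can be partitioned into triangles.*

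Finally, we call $m$ *$\varepsilon$-polarized* if there is a HAP $p$ such that, by changing at most $\varepsilon kr$ values of $m$, we can give every team either $p$ or its complement $\bar p$.

## 3 Assignments that are not polarized

A *fractional timetable* gives each match a weight $x_{uvs}\ge0$ such that the matches using any one slot have total weight 1. The *load* of a pair of teams is the total weight of the matches using that pair. If all loads stay below 1 by a fixed margin, an evenly spread fractional timetable can be rounded. We prove this in Appendix A, using the standard method of reserving random edges to complete an approximate solution.

**Theorem 3.1.** *Fix $0<\rho\le1/2$, let $k$ be sufficiently large, and let $k\le r\le2k$. Suppose that a proper assignment has a fractional timetable with all weights in $[\rho/k,\,1/(\rho k)]$ and all loads at most $1-\rho$. Then it is schedulable.*

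The uniform weights $1/k$ are not enough for our purpose, since two teams with complementary HAPs then have load $r/k$. We therefore shift weight towards teams with similar HAPs.

**Theorem 3.2.** *Fix $0<\varepsilon<1$, let $k$ be sufficiently large, and let $k\le r\le(1+\varepsilon^2/256)k$. Every proper assignment that is not $\varepsilon$-polarized is schedulable.*

*Proof.* Encode the HAP of team $v$ as $\sigma_v\in\{-1,1\}^R$. We use the inner product $\langle a,b\rangle=\frac1r\sum_s a_sb_s$, so that $\|\sigma_v\|=1$. Let $\mu_s$ be the mean of $\sigma_u$ over $u\in H_s$. Properness gives $\sum_v\sigma_v=0$, so the mean over $A_s$ is $-\mu_s$. Hence
$$\sum_{u\in H_s}\|\sigma_u-\mu_s\|^2+\sum_{v\in A_s}\|\sigma_v+\mu_s\|^2=2k(1-\|\mu_s\|^2).$$

Let $p$ be the sign vector of $\mu_s$, with zeros resolved arbitrarily. Each entry in which a team of $H_s$ differs from $p$, or a team of $A_s$ differs from $-p$, contributes at least $1/r$ to the left-hand side. There are more than $\varepsilon kr$ such entries. It follows that $\|\mu_s\|^2\le1-\varepsilon/2$, and so $\|\mu_s\|\le1-\varepsilon/4$. Therefore, all vectors $\sigma_u-\mu_s$ and $\sigma_v+\mu_s$ have norm between $\varepsilon/4$ and $2$.

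Define
$$x_{uvs}=\frac1k\Bigl(1+\frac18\langle\sigma_u-\mu_s,\ \sigma_v+\mu_s\rangle\Bigr).$$
These weights lie in $[1/(2k),3/(2k)]$. The inner products sum to zero over $u\in H_s$, and also over $v\in A_s$, so $x$ is a fractional timetable.

Suppose that $u$ and $v$ have the same status in a fraction $\tau$ of the rounds. Then $\|\sigma_u+\sigma_v\|^2=4\tau$, and
$$2\langle\sigma_u-\mu_s,\sigma_v+\mu_s\rangle=4\tau-\|\sigma_u-\mu_s\|^2-\|\sigma_v+\mu_s\|^2\le4\tau-\frac{\varepsilon^2}{8}.$$
The pair $\{u,v\}$ occurs in $(1-\tau)r$ matches. Its load is therefore at most
$$\frac rk(1-\tau)\Bigl(1-\frac{\varepsilon^2}{128}+\frac\tau4\Bigr)\le\frac rk\Bigl(1-\frac{\varepsilon^2}{128}\Bigr)\le1-\frac{\varepsilon^2}{256}.$$
Theorem 3.1 applies with $\rho=\varepsilon^2/256$. ∎

## 4 Polarized assignments

Throughout this section, $\eta=10^{-3}$, $r=k$, and $k$ is sufficiently large.

**Theorem 4.1.** *Every proper $\eta^6$-polarized assignment is schedulable.*

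Theorem 2.1 follows from this. Indeed, we can append arbitrary proper rounds until $r=k$, and apply Theorem 3.2 or Theorem 4.1 with $\varepsilon=\eta^6$.

To prove Theorem 4.1, we first schedule the few slots that deviate from the two dominant patterns, and then finish with Theorem 2.3. The difficulty is to leave every team exactly as many designated opponents as idle rounds.

### 4.1 Preparation

Reversing a round, that is, exchanging $H_s$ and $A_s$, does not affect schedulability. Choose reversals, and a label H or A for each team, so as to minimize the number of slots that disagree with the label of their team. This number is at most $\eta^6k^2$. By minimality, no round contains more than $k$ disagreements.

Let $X$ be the set of teams with at most $\eta^2k$ away slots, $Y$ the set of teams with at most $\eta^2k$ home slots, and $Z$ the set of remaining teams. Then $X$ is labeled H, $Y$ is labeled A, and $|Z|\le\eta^4k$.

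Home slots of $X$ and away slots of $Y$ are *ordinary*. All other slots are *special*, and there are at most $2\eta^4k^2$ of them. Since there are $k^2$ home slots and $k^2$ away slots,
$$(1-2\eta^4)k\le|X|,|Y|\le(1+2\eta^4)k .$$

A round is *heavy* if it has more than $\eta k$ special slots, and *light* otherwise. At most $2\eta^3k$ rounds are heavy. For a heavy round $s$, put $a=|X\cap A_s|$ and $b=|Y\cap H_s|$. From $k=|X|-a+b+|Z\cap H_s|$ we get $|a-b|\le3\eta^4k$. Moreover, $\eta k-|Z|<a+b\le k$. Consequently,
$$|X\cap A_s|,\ |Y\cap H_s|\ge\eta k/3\qquad\text{and}\qquad|X\cap H_s|,\ |Y\cap A_s|\ge0.49k. \tag{1}$$

We temporarily simplify the heavy rounds. In each of them, change the status of $\min(a,b)$ teams of $X\cap A_s$ and of equally many teams of $Y\cap H_s$. The resulting assignment $m'$ is proper. It has at most $\eta k$ special slots in every round, and at most $4\eta^4k$ in each heavy round.

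In Sections 4.2–4.4, the words home, away, ordinary and special refer to $m'$. The sets $H_s$, $A_s$, $X$, $Y$, $Z$ and the heavy rounds remain as defined from $m$.

The special home slots of a team form its *home bundle*, and its special away slots form its *away bundle*. Every bundle has at most $(1-\eta^2)k$ slots. A bundle is *short* if it has at most $k/100$ slots, and *long* otherwise. Only teams of $Z$ have long bundles.

### 4.2 Short bundles

Let $S$ be the union of the short home bundles. A *placement* gives every slot in $S$ a guest from $Y$, such that the matches form a partial timetable and each team of $Y$ plays at most $3\eta^2k$ of them. Team $y\in Y$ then plays $\ell(y)=h(y)+g(y)$ matches, where $h(y)$ is its number of home slots and $g(y)$ is the number of times it is a guest.

Call $y\in Y$ *open* for $(v,s)\in S$ if it is away and idle in round $s$ and does not meet $v$. At most $2\eta k+k/100\le k/50$ teams of $Y$ are not open for a given slot. A placement can thus be built greedily, by always taking an open guest with $g(y)<\eta^2k$. This last condition excludes at most $2\eta^2k$ teams.

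Choose a placement that minimizes $\sum_y\ell(y)^2$. We claim that
$$\ell(y)\ge\ell(y_0)-1\qquad\text{for all }y,y_0\in Y\text{ with }g(y_0)>0. \tag{2}$$

Let $y_0$ be a guest with the largest value $M=\ell(y_0)$, say at slot $(v,s)$. Suppose that $\ell(y)\le M-2$ for some $y$. Every team open for $(v,s)$ plays at least $M-1\ge M/2$ matches, since otherwise replacing $y_0$ by that team would improve the placement. Hence
$$|S|\ge\tfrac12\sum_{y'\in Y}\ell(y')\ge0.24Mk .$$

At most $Mk/50$ slots of $S$ have a guest that is not open for $(v,s)$. Team $y$ plays in at most $M$ rounds, which include all its home rounds, and it meets at most $M$ teams. It therefore fails to be open for at most $M\eta k+Mk/100\le Mk/50$ slots of $S$. So there is a slot $(v',s')\in S$ for which $y$ is open, and whose guest $y'$ is open for $(v,s)$.

Make $y'$ the guest at $(v,s)$, and $y$ the guest at $(v',s')$. The two new pairs had not met, and they differ because $y'\notin\{v',y\}$. We obtain a placement in which $\ell(y_0)$ drops by one, $\ell(y)$ rises by one, and all other values are unchanged. This contradicts minimality and proves (2).

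Symmetrically, we give the slots of the short away bundles hosts from $X$. This defines $\ell(x)$ for $x\in X$, and the analogue of (2) holds. The two families of matches share no slot and no pair.

### 4.3 The opponent graph

We now select all remaining opponents, without yet assigning rounds. We construct a simple bipartite graph $\Gamma$ with $X$ and the long home bundles on one side, and $Y$ and the long away bundles on the other. It will have the following properties:

- no two bundles are adjacent;
- a long bundle $B$ has degree $|B|$;
- a team $v\in X\cup Y$ has degree $k-\ell(v)$.

Let $\alpha_s$ and $\beta_s$ be the numbers of ordinary home and ordinary away slots in round $s$. Both lie in $[(1-\eta)k,k]$. The following weights form a fractional timetable for $m'$.

| | ordinary away slot | special away slot |
|---|---|---|
| **ordinary home slot** | $(\alpha_s+\beta_s-k)/(\alpha_s\beta_s)$ | $1/\alpha_s$ |
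| **special home slot** | $1/\beta_s$ | $0$ |

We add up these weights in a matrix. There is a row for the ordinary slots of each $x\in X$, a row for each long home bundle, and one row $*$ for all of $S$. The columns group the away slots in the same way. Each row or column sum is the number of slots it represents, and hence an integer.

The entries outside row $*$ and column $*$ are at most 1. For an entry $(x,y)$, note that $(k-\alpha_s)(k-\beta_s)\ge0$ gives $(\alpha_s+\beta_s-k)/(\alpha_s\beta_s)\le1/k$, and that there are only $k$ rounds. An entry $(B,y)$ is at most
$$\frac{|B|}{k}+\sum_{s\in R}\frac{k-\beta_s}{k\beta_s}\le1-\eta^2+4\eta^4<1,$$
and entries $(x,B)$ are symmetric.

By total unimodularity, we can round every entry up or down while preserving all row and column sums. Deleting row $*$ and column $*$ leaves a simple bipartite graph $\Gamma$ with the first two properties. Team $y\in Y$ has degree $k-\ell_0(y)$, where $\ell_0(y)$ is $h(y)$ plus the rounded entry $(*,y)$. In particular, $\ell_0\ge h$ and $\sum_Y\ell_0=\sum_Y\ell$.

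If $\ell_0\ne\ell$ on $Y$, choose $y,y'\in Y$ with $\ell_0(y)>\ell(y)$ and $\ell_0(y')<\ell(y')$. Then $\ell(y')>h(y')$, so $y'$ is a guest. By (2),
$$\ell_0(y)\ge\ell(y)+1\ge\ell(y')>\ell_0(y').$$
Thus $y'$ has a larger degree than $y$, and some neighbor of $y'$ is not adjacent to $y$. Move that edge from $y'$ to $y$. This reduces $\sum_Y|\ell_0-\ell|$, preserves $\ell_0\ge h$, and changes no other degree. We repeat until $\ell_0=\ell$ on $Y$, and then do the same on $X$. This gives the third property.

### 4.4 Long bundles

We schedule the long bundles one at a time. Let $B$ be a long home bundle of team $v$, and let $N_B\subseteq Y$ be its neighborhood in $\Gamma$. Call $y\in Y$ *free* in a round if it is away and idle. At every stage, each round has at most $2\eta k$ teams of $Y$ that are not free. Each team of $Y$ fails to be free in at most $3\eta^2k+|Z|\le4\eta^2k$ rounds.

First consider the heavy rounds $s$ of $B$ with $|N_B\cap A_s|\ge k/10$. In these rounds, greedily give $v$ distinct free guests from $N_B\cap A_s$. At least $k/100-2\eta^3k>4\eta k$ rounds of $B$ remain, together with equally many teams of $N_B$. By (H), we can match each remaining round to a team that is free in it. No pair is repeated, because $v$ has no other matches against $Y$. Long away bundles are treated symmetrically.

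All special slots are now used. Delete the bundles from $\Gamma$. The following properties hold, the last one because $m'$ is proper.

- **P1.** The degree in $\Gamma$ of each team of $X\cup Y$ equals its number of idle rounds.
- **P2.** Teams that are adjacent in $\Gamma$ have not met.
- **P3.** In each round, no team of $Z$ is idle, and $X$ and $Y$ contain equally many idle teams.

### 4.5 Heavy rounds

We now return to $m$ and complete the heavy rounds one at a time, preserving P1–P3. Throughout, a team of $X\cup Y$ has at most $4\eta^2k+2\eta^3k\le5\eta^2k$ matches. By P1, it has at most $6\eta^2k$ non-neighbors on the other side of $\Gamma$.

A heavy round $s$ currently has at most $4\eta^4k$ matches. Call one *wrong* if its teams have the same status under $m$. By symmetry, it suffices to consider a wrong match between a special home slot $(v,s)$ and a team $y\in Y\cap H_s$.

Team $v$ has met at most $k/10+2\eta^3k$ teams of $Y\cap A_s$. Indeed, if its home bundle is short, it has at most $k/100$ opponents in $Y$. If its home bundle $B$ is long, then $|N_B\cap A_s|<k/10$, since otherwise Section 4.4 would have produced a correct match. Earlier heavy rounds changed at most $2\eta^3k$ of its opponents.

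Choose distinct idle teams in the following order:

1. $y_1\in Y\cap A_s$ that has not met $v$;
2. $y_2\in Y\cap A_s$ that has not met $y$;
3. $x_1\in X\cap H_s$ adjacent to $y_1$ in $\Gamma$;
4. $x_2\in X\cap A_s$ adjacent to $y_2$ in $\Gamma$ that has not met $x_1$.

Replace the wrong match by $(v,y_1,s)$, $(y,y_2,s)$ and $(x_1,x_2,s)$. Delete the edges $x_1y_1$ and $x_2y_2$ from $\Gamma$. Each of the four chosen teams gains one match and loses one edge, and no new match is between $X$ and $Y$. Hence P1–P3 are preserved. During these repairs, the round never has more than $12\eta^4k$ matches, so (1) guarantees that all four choices are possible.

When no wrong match remains, the idle teams are split equally between $H_s$ and $A_s$. By P3, they are also split equally between $X$ and $Y$. Hence $X\cap H_s$ and $Y\cap A_s$ contain equally many idle teams, and so do $X\cap A_s$ and $Y\cap H_s$. By (1), all four numbers are at least $\eta k/4\ge12\eta^2k$. Two applications of (H) now complete round $s$ with edges of $\Gamma$, which we then delete from $\Gamma$.

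### 4.6 Completion

Form a tripartite graph whose classes are $X$, $Y$ and the light rounds. Its edges are those of $\Gamma$, together with an edge between a team and a round whenever the team is idle in that round. By P1 and P3, this graph is divisible. Each vertex has at most $2\eta k$ non-neighbors in each other class, and each class size is within $2\eta^3k$ of $k$.

While the class sizes differ, take a vertex in a largest class. Its two neighborhoods have the same size, and (H) gives a perfect matching between them. Set aside the resulting triangles, and delete their edges and the chosen vertex. This preserves divisibility, and a remaining vertex gains at most one non-neighbor per class. At most $8\eta^3k$ such steps are needed. The number of non-neighbors per class therefore stays below $3\eta k$, which justifies each use of (H).

Theorem 2.3 now partitions the remaining edges into triangles. For every triangle $\{x,y,s\}$, including those set aside, schedule the match $(x,y,s)$. This uses each idle slot exactly once, and by P2 no pair meets twice. This proves Theorem 4.1, and with it Theorem 2.1. ∎

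## 5 Implications for iTTP

### 5.1 Up to the threshold

Let $n\ge n_0$ and $r\le n/2$. By Theorem 2.1, an assignment extends to an iTTP solution exactly when it is proper and each of its HAPs is balanced and respects $\lambda$. This can be checked in $O(nr)$ time. The fixed-pattern formulation $\mathcal F_2$-HAP of Devriesere et al. (2026a) therefore always has a solution for such an assignment. Moreover, any objective that depends only on the HAPs can be optimized without considering opponents.

The same authors show that 2THAS moves connect all proper balanced assignments. Theorem 2.1 adds that every assignment on such a path is schedulable, although it need not respect $\lambda$.

### 5.2 Above the threshold

A timetable with $L$ road trips has $nr/2+L$ legs. For $r\le n/2$, Devriesere et al. (2026a) show that the minimum value of $L$ is $n\lceil r/(2\lambda)\rceil$. For larger $r$, they bound it by Benders' decomposition. When $2\lambda$ divides $r$, only two complementary HAPs minimize the number of home stands and road trips, so the obstruction in Theorem 2.1 forces extra travel. We can determine the amount exactly, without assuming that $n$ is large. The opposite objective of minimizing breaks is studied by de Werra et al. (2026).

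**Theorem 5.1.** *Let $\lambda\ge2$, let $2\lambda$ divide $r$, and let $n/2<r\le(2n-4)/3$. With $j=r-n/2$, the minimum number of legs in iTTP is*
$$\frac{nr}{2}+\frac{nr}{2\lambda}+\bigl\lceil\sqrt{rj}\,\bigr\rceil-j .$$

*Proof.* Put $t=r/(2\lambda)$ and $p=(\mathrm H^\lambda\mathrm A^\lambda)^t$. A *run* is a home stand or a road trip. By properness, equally many home stands and road trips begin in each round, so there are $2L$ runs in total. A team with HAP $p$ or $\bar p$ has $2t$ runs, and any other team has at least $2t+1$.

Suppose that $a$ teams have HAP $p$ and $b$ teams have HAP $\bar p$, and let $c=(a+b)/2$. Every round contains at least $a+b-k$ matches between these two groups. Hence $r(2c-k)\le ab\le c^2$, which gives $(r-c)^2\ge rj$. Since $c\le k<r$, we conclude that
$$L\ge tn+k-c\ge tn+\sqrt{rj}-j .$$
As $L$ is an integer, this proves the lower bound.

For the construction, let $w=r-\lceil\sqrt{rj}\,\rceil$ and $z=k-w\ge1$. Then $r(w-z)\le w^2$. The bound on $r$ gives $j\le r/4-1$, so $w\ge r/2+1$ and $w>z$.

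Choose $e_1\le\dots\le e_t$ in $\{\lfloor\lambda/2\rfloor,\lceil\lambda/2\rceil\}$ with sum $\lfloor r/4\rfloor$. Obtain a HAP $q$ from $p$ by starting the $i$th road trip $e_i$ rounds earlier. This HAP is balanced and has $2t+1$ runs, each of length at most $\lambda$. It differs from $p$ in $r_2=2\lfloor r/4\rfloor$ rounds (type 2), and agrees with $p$ in the other $r_1$ rounds (type 1). Note that $r_1,r_2\le w$. Assign each of $p$ and $\bar p$ to $w$ teams, and each of $q$ and $\bar q$ to $z$ teams. Then $L=tn+z$, and it remains to find a timetable.

Index the $p$-teams and the $\bar p$-teams by $\mathbb Z_w$. List the pairs between them as $(e,\,e+\lfloor e/w\rfloor)$ for $e=0,\dots,w^2-1$. This list is a succession of $w$ perfect matchings, and any $w-1$ consecutive pairs form a matching. Give the rounds of type 1 consecutive blocks of $w-z$ pairs from the start of the list. Give the rounds of type 2 such blocks from the end of the list. The blocks are disjoint because $r(w-z)\le w^2$.

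The blocks of type $i$ together contain $\lfloor r_i(w-z)/w\rfloor\ge r_i-z$ of the perfect matchings. Thus each $p$-team or $\bar p$-team is idle in at most $z$ rounds of each type. In each round, exactly $z$ teams of each of these two groups are idle.

Join each round of type 1 to its idle $p$-teams. By König's theorem, this bipartite graph has a proper edge coloring with $z$ colors. We take the $\bar q$-teams as colors and read each color as an opponent. In the same way, we match $\bar p$ with $q$ in rounds of type 1, and $p$ with $q$ and $\bar p$ with $\bar q$ in rounds of type 2. Every slot is used, and no pair is repeated. ∎

For example, with $n=40$, $r=24$ and $\lambda=3$, the minimum is 646 legs, whereas the formula for $r\le n/2$ would give 640.

## 6 Conclusion

We have shown that, for large tournaments with at most $n/2$ rounds, having equally many home and away teams in each round is the only condition a HAP set must meet. This bound on the number of rounds cannot be improved.

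Our proof gives no practical value of $n_0$, so it does not cover the sizes of the current benchmark instances. We conjecture that Theorem 2.1 holds for every even $n$. It also remains open to characterize the schedulable assignments just above $n/2$ rounds. By Theorem 3.2, only the polarized ones need to be considered.

## References

Barber, B., Kühn, D., Lo, A., Osthus, D., and Taylor, A. (2017). Clique decompositions of multipartite graphs and completion of Latin squares. *Journal of Combinatorial Theory, Series A*, 151. arXiv:1603.01043.

Bowditch, F. C. and Dukes, P. J. (2019). Fractional triangle decompositions of dense 3-partite graphs. *Journal of Combinatorics*, 10.

Briskorn, D. (2008). Feasibility of home-away-pattern sets for round robin tournaments. *Operations Research Letters*, 36.

de Werra, D., et al. (2026). Work on break minimization in incomplete round-robin tournaments, as cited in Devriesere et al. (2026a).

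Devriesere, K., Van Bulck, D., and Goossens, D. (2026a). The incomplete Traveling Tournament Problem. arXiv:2603.19754.

Ehard, S., Glock, S., and Joos, F. (2020). Pseudorandom hypergraph matchings. *Combinatorics, Probability and Computing*, 29. arXiv:1907.09946.

Galvin, F. (1995). The list chromatic index of a bipartite multigraph. *Journal of Combinatorial Theory, Series B*, 63.

Li, M., Van Bulck, D., and Goossens, D. (2025). Beyond leagues: A single incomplete round-robin tournament for multi-league sports timetabling. *European Journal of Operational Research*.

Miyashiro, R., Iwasaki, H., and Matsui, T. (2003). Characterizing feasible pattern sets with a minimum number of breaks. In *Practice and Theory of Automated Timetabling IV*. Springer.

Nemhauser, G. L. and Trick, M. A. (1998). Scheduling a major college basketball conference. *Operations Research*, 46.

## Appendix A

*Proof of Theorem 3.1.* All asymptotic statements are for fixed $\rho$ and $k\to\infty$.

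*Reserve* each pair of teams independently with probability $\rho$. Next, *keep* each match $(u,v,s)$ whose pair is not reserved, independently with probability $\rho kx_{uvs}\in[\rho^2,1]$. For every match $(u,v,s)$, let $E_{uvs}$ be the set of kept matches $(u',v',s)$ with $u'\ne u$ and $v'\ne v$ for which both $\{u,v'\}$ and $\{u',v\}$ are reserved.

Put $D=(1-\rho)\rho k$ and $\Delta=D+k^{2/3}$. With probability tending to 1, the following hold:

1. every slot is used by between $D-k^{2/3}$ and $\Delta$ kept matches;
2. every pair is used by at most $\Delta$ kept matches;
3. $|E_{uvs}|\ge\rho^4k^2/10$ for every match $(u,v,s)$.

Indeed, the count in (1) is a sum of independent indicators with mean $D$. Given that the pair is not reserved, the count in (2) is such a sum with mean at most $D$. For (3), first reveal which pairs containing $u$ or $v$ are reserved. Except with exponentially small probability, there are at least $\rho k/2$ choices for each of $u'$ and $v'$. The corresponding matches are then kept independently, each with probability at least $\rho^2/2$. Chernoff's bound and a union bound give all three statements. Fix an outcome that satisfies them.

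Consider the hypergraph whose vertices are the slots and the pairs, and whose edges are the kept matches. It is 3-uniform, and two vertices share at most one edge. Apply Theorem 2.2 to the sets $E_{uvs}$, the set of kept matches of each round, and the set of kept matches of each team. There are $O(k^3)$ edges and $O(k^3)$ sets, each of size $\Omega(k^2)$.

We obtain a partial timetable $M$ that uses no reserved pair. For some $\xi=o(1)$, every round lacks at most $\xi k$ matches, and every team is idle in at most $2\xi k$ rounds. Moreover, $|M\cap E_{uvs}|\ge\rho^3k/20$ for every match $(u,v,s)$.

In each round, pair the idle home teams with the idle away teams arbitrarily. This gives at most $2\xi k^2$ triples $(u,v,s)$, which we repair one at a time. To repair $(u,v,s)$, choose a match $(u',v',s)\in M\cap E_{uvs}$ and replace it by $(u,v',s)$ and $(u',v,s)$. We require that

- the chosen match is still present;
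- the two reserved pairs are still unused;
- neither $u'$ nor $v'$ has already been in $\sqrt\xi\,k$ or more chosen matches.

The first condition excludes at most $\xi k$ matches, and the third excludes at most $4\sqrt\xi\,k$ teams. Each team lies in at most $2\xi k+\sqrt\xi\,k+1$ used reserved pairs, so the second condition excludes $o(k)$ teams. The matches in $M\cap E_{uvs}$ have no team in common, so only $o(k)$ of them are excluded in total. A choice is therefore always available, and after the last repair we have a timetable. ∎
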